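# Learning Equivariant Structure from Three or Four Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

In this study, we determine when linear prediction of stationary sequences forces an encoder to reflect the group behind the data. Miyato, Koyama and Fukumizu proved that, for a torus, exact prediction of infinitely long constant-velocity sequences makes the latent transitions constant on each orbit and similar across orbits. We prove their similarity conclusion from three frames, for all compact connected and all connected semisimple Lie groups. For each of their two conclusions, we find exactly the connected Lie groups for which it holds. We then show that four frames of constant acceleration force constancy on orbits if and only if the group has no quotient of order three, a condition met by every connected Lie group. Finally, we allow inexact prediction. For compact connected groups, the equivariance error on an orbit is at most a constant times the latent prediction loss of four frames, or of three frames in the commutative case. The constant depends only on the condition number of the encoder.

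## 1 Introduction

A model that respects the symmetry of its data can transfer what it learns about one observation to transformed versions of it. When the symmetry is unknown, it has to be inferred, and unlabeled time sequences are a natural source. Meta-sequential prediction (MSP) [1] fits a linear latent transition to the first frames of each sequence and trains the encoder to make this transition predict the next frame.

However, the transition is fitted separately for each sequence. The objective never compares two sequences that move in the same way, so it is not clear why their transitions should agree. The theory in [1] explains the agreement under three restrictions: the group is a torus, the sequences are infinitely long, and the prediction is exact. The basic method is trained on three frames and ends with a positive loss. Moreover, many motions of interest, such as 3D rotations, do not commute.

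This paper addresses all three restrictions. Theorem 3.1 characterizes what three frames can guarantee for connected Lie groups. Theorem 3.2 shows that a fourth, accelerated frame removes the need for compactness, commutativity and continuity. Theorem 3.3 gives error bounds that are independent of the group and of the latent dimensions. The examples in Section 4 show that the conditions on the group in the first two theorems are necessary.

## 2 Related works

**Guarantees for learned equivariance.** The closest results are Propositions 3.1 and 3.2 of [1], recalled below. We know of no later strengthening of them. Neural Fourier Transform [2] extends MSP and studies the existence, uniqueness and frequency content of encoders that satisfy the equivariance relation. Homomorphism autoencoders [3] use observed actions. Equivariance by Contrast [4] proves identifiability, also for non-commutative groups, from batches of pairs known to share a group element. In our setting, the trainer is never told that two sequences share anything.

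**Maps that preserve reflections.** Three-frame prediction leads to maps that preserve $yx^{-1}y$. Such maps are studied in the theory of symmetric spaces [5] and in preserver problems [6]. Their infinitesimal versions are Lie triple homomorphisms [7]. The splitting of these into a homomorphism and an anti-homomorphism is known for perfect Lie algebras under suitable hypotheses [8]. Lemmas A.1 and A.2 are versions of these facts, proved in the form we need. Our planar example uses the known relation between reflections in commutative groups and in two-step nilpotent groups [9].

**Approximate homomorphisms.** Classical stability theorems [10, 11, 12] start from an approximate multiplication law. We have to derive such a law from much sparser relations. We borrow the expansion of two shears from Margulis and Gabber–Galil [13, 14] and the idea of self-correction from [11]. The final rounding step is an averaging argument in the spirit of [10, 12].

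## 3 Learning of equivariant structure from short sequences

**Dataset structure.** A group $G$ acts on a space $\mathcal X$. A sequence starts at $s_0=x$. It has constant velocity if $s_{j+1}=g\circ s_j$, and constant acceleration if $s_{j+1}=b^jv\circ s_j$. The elements $g,b,v$ are unobserved and vary between sequences.

**Prediction residuals.** As in the formal statements of [1], an *encoder* is a map $\Phi:\mathcal X\to\mathbb R^{a\times m}$ whose values have rank $a$. Its least-squares transition is
$$M(g,x)=\Phi(g\circ x)\Phi(x)^\dagger .$$
With $\Phi_j=\Phi(s_j)$, the latent residuals for the two kinds of sequence are
$$E_{\rm vel}(g,x)=\Phi_2-(\Phi_1\Phi_0^\dagger)\Phi_1,$$
$$E_{\rm acc}(b,v,x)=\Phi_3-(\Phi_2\Phi_1^\dagger)(\Phi_0\Phi_1^\dagger)(\Phi_2\Phi_1^\dagger)\Phi_2 .$$
The second uses the second-order predictor of [1, Section 4.4], with the inverse of the first transition estimated by backward least squares. The two versions agree whenever the first transition can be fitted exactly.

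**The known guarantee.** We consider two properties:

- *Intra-orbital homogeneity:* $M(g,h\circ x)=M(g,x)$ for all $g,h,x$.
- *Similarity:* for all $x,x'$ there is an invertible $P$ with $PM(g,x)P^{-1}=M(g,x')$ for all $g$.

Suppose that $G$ is a torus and that $M(g,x)\Phi(g^k\circ x)=\Phi(g^{k+1}\circ x)$ for all $g,x$ and all $k\ge0$. Under continuity assumptions, [1] proves homogeneity. For compact connected Lie groups and connected $\mathcal X$, it then derives similarity from homogeneity.

### 3.1 Three frames with constant velocity

Let $G$ be a connected Lie group with universal cover $\tilde G$. We call $\Phi$ *admissible* if $M$ is continuous on $G\times\mathcal X$ and $E_{\rm vel}(g,x)=0$ for all $x$ and all $g$ in some fixed neighborhood of the identity. The continuity holds whenever $\Phi$ and the action are continuous.

We call $G$ *linearly reductive* if all its continuous finite-dimensional real representations are completely reducible. Compact groups and semisimple groups have this property.

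**Theorem 3.1.** *Let $G$ be a connected Lie group.*

*(a) Suppose that $G$ is linearly reductive and $\Phi$ is admissible. For each $x$ there are representations $L,R:\tilde G\to GL_a(\mathbb R)$ with commuting images such that*
$$\Phi(g\circ x)=L(\tilde g)R(\tilde g)^{-1}\Phi(x) \tag{1}$$
*for every $g\in G$ and every lift $\tilde g$.*

*(b) Similarity holds for all admissible encoders on connected spaces if and only if $G$ is linearly reductive.*

*(c) Homogeneity holds for all admissible encoders if and only if $G\cong\mathbb T^k$ or $G\cong\mathbb T^k\times\mathbb R$ for some $k\geq0$.*

Thus the final conclusion of [1] holds without commutativity, although its intermediate step fails for every non-commutative connected Lie group.

### 3.2 Four frames with constant acceleration

Accelerated sequences restore homogeneity. No topology is needed here.

**Theorem 3.2.** *For an arbitrary group $G$, the following are equivalent.*

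*(i) For every action of $G$, every encoder with $E_{\rm acc}\equiv0$ satisfies intra-orbital homogeneity.*

*(ii) There is no homomorphism from $G$ onto $\mathbb Z/3$.*

A connected Lie group is generated by elements $\exp\xi=\exp(\xi/3)^3$, so it satisfies (ii). This covers translations, rotations and rigid motions in every dimension. The symmetric groups also satisfy (ii).

### 3.3 Inexact prediction

Let $G$ be compact and metrizable, and fix $x\in\mathcal X$. Assume that $\varphi(h)=\Phi(h\circ x)$ is Borel and that its singular values lie in $[\alpha,\kappa\alpha]$ for all $h$, where $\alpha>0$. For independent Haar-uniform $g,b,v,h,h'$, put
$$\mathcal L_{\rm vel}=\mathbb E\|E_{\rm vel}(g,h\circ x)\|_F^2,\qquad \mathcal L_{\rm acc}=\mathbb E\|E_{\rm acc}(b,v,h\circ x)\|_F^2,$$
$$\mathcal L_{\rm equiv}=\mathbb E\|M(g,h\circ x)\varphi(h')-\varphi(gh')\|_F^2 .$$
The last quantity is the error made by applying the transition of one sequence to another sequence in the same orbit. It is a latent version of the equivariance error measured in [1]. We write $\mathcal L^\nu_{\rm vel}$ for the first loss when $g$ has law $\nu$.

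**Theorem 3.3.**

*(a) If $G$ is connected and commutative, then*
$$(1+\kappa)^{-2}\,\mathcal L_{\rm vel}\le\mathcal L_{\rm equiv}\le73\kappa^4\,\mathcal L_{\rm vel}.$$

*(b) If $g^n$ is uniform when $g\sim\nu$, then $\mathcal L_{\rm vel}\le n^2(n+1)^2\kappa^4\,\mathcal L^\nu_{\rm vel}$.*

*(c) There is an absolute constant $C$ such that, if $G$ has no continuous homomorphism onto $\mathbb Z/3$, then*
$$\mathcal L_{\rm equiv}\le C\kappa^C\,\mathcal L_{\rm acc}.$$

*(d) If $\mathcal L_{\rm equiv}<\alpha^2/2$, there are a continuous representation $\rho:G\to GL_a(\mathbb R)$ and a matrix $B$ with*
$$\mathbb E\|\varphi(h)-\rho(h)B\|_F^2\le\kappa^2\,\mathcal L_{\rm equiv}.$$

For continuous $\varphi$ and zero loss, (a) recovers the homogeneity result of [1]. Its lower bound shows that the linear rate is optimal. Part (b) allows slow motions. For rotation speeds uniform on $[-\pi/2,\pi/2)$ in each coordinate, the range used in [1], we can take $n=2$ regardless of the number of coordinates.

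## 4 Examples

The examples below use square encoders. Appending a zero column gives $m>a$ without changing $M$. In the first three we have $M(g,g\circ x)=M(g,x)$ for all $g$ and $x$, so constant-velocity sequences of every length are predicted exactly.

**Non-commutative motions.** Let $\mathcal X=G$ and $\Phi(h)=L(h)R(h)^{-1}$, where $L$ and $R$ are representations with commuting images. Then
$$M(g,h)=L(g)R(h^{-1}g^{-1}h), \tag{2}$$
which is unchanged by $h\mapsto gh$. It depends on $h$ whenever $R$ has non-commutative image. The injective encoder $\Phi(h)=h^{-1}$ on $SO(3)$ is an instance.

**Planar translations.** For $\mathcal X=G=\mathbb R^2$, take
$$\Phi(p,q)=\begin{pmatrix}1&p&pq/2\\0&1&q\\0&0&1\end{pmatrix},\qquad M((u,v),(p,q))=\begin{pmatrix}1&u&(uv+pv-qu)/2\\0&1&v\\0&0&1\end{pmatrix}.$$
The transition depends on $(p,q)$, but it is unchanged when $(u,v)$ is added to $(p,q)$.

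**Failure of similarity.** Let $\rho$ be a representation that is not completely reducible. Write it in block upper triangular form with irreducible diagonal blocks. Multiplying the $(i,j)$ block by $t^{j-i}$ for $j>i$ gives a representation $\rho_t$. On $\mathcal X=G\times[0,1]$, the encoder $\Phi(h,t)=\rho_t(h)$ has $M(g,(h,t))=\rho_t(g)$. Since $\rho_0$ is completely reducible, it is not similar to $\rho_1$.

**A quotient of order three.** Let $\chi:G\to\mathbb Z/3$ be onto, and let $J$ be the planar rotation by $2\pi/3$. On $\mathcal X=G$, put $\Phi(h)=J^{\chi(h)^2}$. An accelerated sequence has $\chi(s_3)=\chi(s_0)$. The predicted fourth code is $\Phi_2^3\Phi_1^{-3}\Phi_0=\Phi_0$, so $E_{\rm acc}\equiv0$. However, $M(g,h)=J^{\chi(g)^2+2\chi(g)\chi(h)}$ depends on $h$.

## 5 Discussion & Limitations

**Can prediction force $P=I$?** It cannot. For a representation $\rho$ and a path of invertible matrices $B_t$, the encoder $\Phi(h,t)=B_t\rho(h)$ has zero residuals and transitions $B_t\rho(g)B_t^{-1}$. The agreement across orbits observed in [1] therefore has to involve the architecture or the optimization.

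**What is not covered?** Like the theory of [1], our results concern full-rank encoders and latent residuals. They do not treat the decoder or finite samples. Theorem 3.3 concerns one orbit at a time, and we have not computed the constant in its part (c). We do not prove a quantitative version of (1) for non-commutative groups.

# Appendix

## A Proofs of the statements in Section 3

We start with an observation used in both exact theorems. Suppose that the row space of $\Phi$ is constant on the orbit of $x$. Then $F(h)=M(h,x)$ is invertible, $F(e)=I$, and
$$\Phi(h\circ x)=F(h)\Phi(x),\qquad M(g,h\circ x)=F(gh)F(h)^{-1}. \tag{3}$$

### A.1 Three exact frames

Let $\Phi$ be admissible, with neighborhood $U$. For $g\in U$, the equation $E_{\rm vel}(g,g^{-1}\circ x)=0$ puts the rows of $\Phi(g\circ x)$ in the row space of $\Phi(x)$. The ranks are equal and $U$ generates $G$, so (3) applies. The prediction condition becomes
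$$F(g^2h)F(gh)^{-1}=F(gh)F(h)^{-1}\qquad(g\in U,\ h\in G). \tag{4}$$
We need two lemmas about this equation.

**Lemma A.1.** *Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$. Let $F:G\to GL_a(\mathbb R)$ be a continuous solution of (4) with $F(e)=I$.*

*(i) There is a linear map $A:\mathfrak g\to\mathfrak{gl}_a(\mathbb R)$ with $F(\exp\xi)=e^{A\xi}$ and*
$$A[\xi,[\eta,\zeta]]=[A\xi,[A\eta,A\zeta]]. \tag{5}$$

*(ii) The map $A$ determines $F$.*

*(iii) If $\zeta$ is central and $A\zeta$ is diagonalizable over $\mathbb C$, then $A\zeta$ commutes with $A(\mathfrak g)$.*

*Proof.* (i) By (4), $F(g^n)=F(g)^n$ for $g\in U$ and $n\in\mathbb Z$. Hence $t\mapsto F(\exp t\xi)$ is a homomorphism on $\mathbb Q$, and by continuity on $\mathbb R$. This defines $A\xi$, with $A(t\xi)=tA\xi$.

For $p,q$ near $e$, taking $h=q^{-1}$ and $g=pq$ in (4) gives $F(pqp)=F(p)F(q)F(p)$. Apply $F$ to the product formula
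$$\exp t(\xi+\eta)=\lim_{n\to\infty}\big(\exp(t\xi/2n)\exp(t\eta/n)\exp(t\xi/2n)\big)^n.$$
We obtain $e^{tA(\xi+\eta)}=e^{t(A\xi+A\eta)}$ for all $t$, so $A$ is linear.

Near zero, $A$ therefore preserves
$$\log(\exp\xi\,\exp\eta\,\exp\xi)=2\xi+\eta-\tfrac16[\xi,[\xi,\eta]]+\tfrac16[\eta,[\eta,\xi]]+\cdots .$$
The terms of bidegree $(2,1)$ give $A[\xi,[\xi,\eta]]=[A\xi,[A\xi,A\eta]]$. The difference of the two sides of (5) is thus alternating in its first two arguments, and also in its last two. It is therefore invariant under cyclic permutations. Its cyclic sum vanishes by the Jacobi identity, so it is zero.

(ii) Suppose that two solutions agree near $h$. For large $n$, they agree at $h$ and at $\exp(\xi/n)h$. By the recursion (4), they agree at $\exp(\xi)h$. Thus they agree on the open set $Wh$, where $W$ is the interior of $\exp\mathfrak g$. Starting at $e$, we get agreement on $\bigcup_nW^n=G$.

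(iii) By (5), $(\operatorname{ad}A\zeta)^2A\eta=0$. Since $\operatorname{ad}A\zeta$ is diagonalizable, $[A\zeta,A\eta]=0$. ∎

**Lemma A.2.** *Let $\mathfrak s$ be semisimple, and let the linear map $A:\mathfrak s\to\mathfrak{gl}_a(\mathbb R)$ satisfy (5). Then $A=\ell-r$ for representations $\ell,r$ with commuting images, and*
$$r[\xi,\eta]=\tfrac12\big([A\xi,A\eta]-A[\xi,\eta]\big). \tag{6}$$

*Proof.* Put $j\xi=(\xi,-\xi,A\xi)\in\mathfrak s\oplus\mathfrak s\oplus\mathfrak{gl}_a(\mathbb R)$. The map $j$ preserves triple brackets, so $\mathfrak l=j\mathfrak s+[j\mathfrak s,j\mathfrak s]$ is a Lie algebra. Since $[\mathfrak s,\mathfrak s]=\mathfrak s$, it is perfect and projects onto $\mathfrak s\oplus\mathfrak s$.

An element $j\zeta+\sum_i[j\xi_i,j\eta_i]$ of the kernel has $\zeta=0$ and $\sum_i[\xi_i,\eta_i]=0$. It commutes with $j\mathfrak s$ by (5), so the kernel is central. By Levi's theorem, $\mathfrak l$ is the direct sum of this kernel and a semisimple algebra. As $\mathfrak l$ is perfect, the kernel is zero.

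Thus $\mathfrak l$ is the graph of a representation $(\xi,\eta)\mapsto\ell\xi+r\eta$ of $\mathfrak s\oplus\mathfrak s$. This gives $A=\ell-r$, and (6) follows by expansion. ∎

**Proof of Theorem 3.1(a).** The adjoint representation is completely reducible, so $\mathfrak g=\mathfrak z\oplus\mathfrak s$ with $\mathfrak z$ central and $\mathfrak s$ semisimple. Write $\tilde G=\mathfrak z\times S$ and $G=\tilde G/\Gamma$, with $\Gamma$ discrete and central. Lift $F$ to $\tilde G$.

Apply Lemma A.2 on $\mathfrak s$, and integrate $\ell,r$ to representations $L,R$ of $S$. By (2), $LR^{-1}$ solves (4). By Lemma A.1(ii), it equals $F$ on $S$.

Let $N$ be the order of the center of the simply connected complex group with Lie algebra $\mathfrak s_{\mathbb C}$. This center is finite, and $L,R$ factor through that group. Hence $L(s)^N=R(s)^N=I$ for central $s\in S$. For $(\zeta,s)\in\Gamma$ we have $e^{A\zeta}=F(0,s^{-1})=L(s)^{-1}R(s)$, and so
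$$e^{NA\zeta}=I. \tag{7}$$

These vectors $\zeta$ span $\mathfrak z$. Otherwise a nonzero functional vanishing on them would define a nonzero homomorphism $\theta:G\to\mathbb R$, and the representation $\left(\begin{smallmatrix}1&\theta\\0&1\end{smallmatrix}\right)$ would not be completely reducible.

By (7) and Lemma A.1(iii), $A(\mathfrak z)$ is simultaneously diagonalizable over $\mathbb C$ and commutes with $A(\mathfrak g)$. By (6), it also commutes with $r(\mathfrak s)$ and $\ell(\mathfrak s)$. Extend the representations by $L(\zeta,s)=e^{A\zeta}L(s)$ and $R(\zeta,s)=R(s)$. Lemma A.1(ii) now gives $F=LR^{-1}$ on $\tilde G$. ∎

**Proof of Theorem 3.1(b).** Necessity was shown in Section 4. For sufficiency, let $x$ vary in the preceding construction. We have
$$(A_x\xi)\int_0^tM(\exp u\xi,x)\,du=M(\exp t\xi,x)-I.$$
Given $x_0$, choose $t>0$ so small that the integral is invertible at $x_0$. It is then invertible near $x_0$, so $A_x$ is continuous in $x$. By (6), so is the representation
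$$\pi_x(\zeta,\xi,\eta)=A_x\zeta+\ell_x\xi+r_x\eta$$
of $\mathfrak z\oplus\mathfrak s\oplus\mathfrak s$.

The center acts diagonalizably. Hence the complexification of $\pi_x$ is completely reducible and is determined by its multiset of weights for a fixed Cartan subalgebra. By (7) and the integrality of weights of semisimple algebras, these weights lie in a lattice independent of $x$. They are locally bounded in $x$, so locally only finitely many multisets occur. The characters $H\mapsto\operatorname{tr}e^{\pi_x(H)}$ distinguish these multisets and vary continuously. The multiset is therefore locally constant, and hence constant on the connected space $\mathcal X$.

Real representations that are equivalent over $\mathbb C$ are equivalent over $\mathbb R$. A real matrix that conjugates $\pi_x$ to $\pi_{x'}$ conjugates $L_xR_x^{-1}=M(\cdot,x)$ to $M(\cdot,x')$. ∎

**Proof of Theorem 3.1(c).** Let $G=\mathbb T^k\times\mathbb R^d$ with $d\le1$. The vectors $\zeta$ with $\exp\zeta=e$ span a subspace of codimension $d$, and they satisfy $e^{A\zeta}=I$. By Lemma A.1(iii), the alternating map $(\xi,\eta)\mapsto[A\xi,A\eta]$ factors through a space of dimension at most one, so it vanishes. Thus $F$ is a homomorphism, and (3) gives homogeneity.

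Now let $G$ be any other connected Lie group. If $\operatorname{Ad}(G)$ is non-commutative, use (2) with $L$ trivial and $R=\operatorname{Ad}$.

Otherwise $[\mathfrak g,[\mathfrak g,\mathfrak g]]=0$, and $h\mapsto\operatorname{Ad}(h)-I$ is a homomorphism onto the vector space $\operatorname{ad}\mathfrak g$. This space has dimension at least two unless $G$ is commutative. If $G$ is commutative, it is $\mathbb T^k\times\mathbb R^d$ with $d\geq2$. In both cases $G$ maps onto $\mathbb R^2$, and we pull back the planar example. ∎

### A.2 Four exact frames

From now on, $[p,q]=pqp^{-1}q^{-1}$, and we abbreviate $M(g,h\circ x)$ to $M(g,h)$.

**Proof of Theorem 3.2.** The last example of Section 4 shows that (i) implies (ii). Assume (ii), and let $G'$ be the commutator subgroup.

The first three frames of an accelerated sequence are $t\circ x$, $z\circ x$ and $y\circ x$, where $z=vt$ and $y=bvz$. Every triple $(t,z,y)$ occurs. The fourth frame is $\tau_{z,y}(t)\circ x$, where
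$$\tau_{z,y}(t)=yz^{-1}t(z^{-1}y)^2,\qquad \tau_{z,y}^{-1}=\tau_{y,z}.$$
The last two frames can thus be any pair in the orbit. Hence $E_{\rm acc}\equiv0$ makes the row space constant on the orbit, and (3) gives
$$F(\tau_{z,y}t)=F(y)F(z)^{-1}F(t)\big(F(z)^{-1}F(y)\big)^2. \tag{8}$$

*Step 1.* Put $q=z^{-1}y$ and $p=z^{-1}w$. Then
$$\tau_{w,z}\tau_{y,w}\tau_{z,y}(t)=t\,q^2(q^{-1}p)^2p^{-2}=t[q,p].$$
The same computation holds for matrices, so three uses of (8) give
$$F\big(t[z^{-1}y,z^{-1}w]\big)=F(t)\big[F(z)^{-1}F(y),\,F(z)^{-1}F(w)\big]. \tag{9}$$

*Step 2.* Apply (9) at $gt$ and at $t$, and cancel the common right factor. Since commutators generate $G'$,
$$M(g,t)=M(g,t')\qquad\text{whenever }t'\in tG'. \tag{10}$$

*Step 3.* For $\tau=\tau_{z,kz}$ we have $\tau(gh)=kgk^{-1}\tau(h)$ and $\tau(h)\in k^3hG'$. Applying (8) at $gh$ and at $h$, and then (10), gives
$$M(k,z)M(g,h)M(k,z)^{-1}=M(kgk^{-1},k^3h). \tag{11}$$

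*Step 4.* The right side of (11) does not involve $z$. Therefore
$$\delta=M(k,z)^{-1}M(k,z')\quad\text{commutes with every }F(s)F(s')^{-1}. \tag{12}$$

*Step 5.* Put $H=M(g,h)$, $H'=M(g^{-1},h)$ and $K=M(k,h)$. By (12), the matrix $HH'=M(g^{-1},gh)^{-1}M(g^{-1},h)$ commutes with $K$. Hence $[H',K]=[H^{-1},K]$. Equation (9) at $(t,z,y,w)=(gh,h,g^{-1}h,kh)$ now gives
$$M(kgk^{-1},h)=H[H',K]=KHK^{-1}. \tag{13}$$
By (11) with $z=h$, this equals $M(kgk^{-1},k^3h)$.

As $g$ is arbitrary, each function $M(g,\cdot)$ is constant on the cosets of the subgroup generated by $G'$ and all cubes. The quotient by this subgroup is a vector space over $\mathbb Z/3$, which is zero by (ii). ∎

### A.3 Inexact prediction

Rescale so that $\alpha=1$. Then $\varphi$ and $\varphi^\dagger$ have operator norms at most $\kappa$ and $1$, and $\varphi\varphi^\dagger=I$. Write $\|X\|_2=(\mathbb E\|X\|_F^2)^{1/2}$, and let $\Pi_h=\varphi(h)^\dagger\varphi(h)$ be the projection onto the row space. The following lemma is a form of the Margulis expansion inequality.

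**Lemma A.3.** *Let $G$ be compact, metrizable, connected and commutative, written additively. Every square-integrable function $f(u,v)$ on $G^2$ with values in a Hilbert space satisfies*
$$\|f-\mathbb Ef\|_2\le2\|f(u,v-u)-f(u,v)\|_2+2\|f(u-v,v)-f(u,v)\|_2 .$$

*Proof.* Call the two norms on the right $d_1$ and $d_2$. The dual group $\Lambda$ is countable and torsion-free, so we may embed it in $\mathbb R$. Put $p(\xi,\eta)=\|\hat f(\xi,\eta)\|$ on $\Lambda^2\setminus\{0\}$, and let $S(\xi,\eta)=(\xi+\eta,\eta)$. By Plancherel's theorem, $\|p\|_{\ell^2}=\|f-\mathbb Ef\|_2$ and $\|p\circ S-p\|_{\ell^2}\le d_1$.

Each $S$-orbit with $\eta\ne0$ is infinite and meets $\Omega=\{\eta\neq0,\ -1\le\xi/\eta<1\}$ twice. Along such an orbit, $p^2$ tends to zero in both directions, so its total variation is at least twice its maximum. Summing over orbits and using Cauchy–Schwarz gives
$$\sum_\Omega p^2\le\sum|p^2\circ S-p^2|\le2\|p\|_{\ell^2}\,d_1 .$$
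The complement of $\Omega$ is $\{\xi\ne0,\ -1<\eta/\xi\le1\}$. The other shear bounds its contribution by $2\|p\|_{\ell^2}\,d_2$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 3.3(a).** Let $w,y,z$ be independent and uniform. Put
$$E(y,z)=\varphi(2z-y)-\varphi(z)\varphi(y)^\dagger\varphi(z),\qquad \varepsilon=\|E\|_2=\mathcal L_{\rm vel}^{1/2}.$$
Multiply $E(y,z)$ on the right by $I-\Pi_z$. Since $(2z-y,z)$ is uniform on $G^2$, we get
$$\|\varphi(w)(I-\Pi_z)\|_2\le\varepsilon. \tag{14}$$

The function $Q(w,y,z)=\varphi(w)\varphi(y)^\dagger\varphi(z)$ is nearly invariant under two substitutions, which are the Hurwitz moves for reflections:
$$Q(2w-y,w,z)-Q(w,y,z)=E(y,w)\varphi(w)^\dagger\varphi(z),$$
$$Q(w,z,2z-y)-Q(w,y,z)=\varphi(w)\varphi(z)^\dagger E(y,z)-\varphi(w)(I-\Pi_z)\varphi(y)^\dagger\varphi(z).$$
These differences have norms at most $\kappa\varepsilon$ and $2\kappa\varepsilon$.

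Use the independent uniform coordinates $s=w-y+z$, $u=w-y$ and $v=z-y$. Both substitutions fix $s$, and they act on $(u,v)$ as the shears of Lemma A.3. Regarding $Q$ as a function of $(u,v)$ with values in $L^2(ds)$, we obtain
$$\|Q-\mathbb E[Q\mid s]\|_2\le6\kappa\varepsilon.$$

Now $Q=M(u,y)\varphi(z)$, the variables $u,y,z$ are independent, and $s=u+z$. For an independent copy $y'$ of $y$,
$$\|M(u,y)-M(u,y')\|_2^2\le\|(M(u,y)-M(u,y'))\varphi(z)\|_2^2=2\|Q-\mathbb E[Q\mid u,z]\|_2^2\le72\kappa^2\varepsilon^2.$$

Put $D(u,y,z)=M(u,y)\varphi(z)-\varphi(u+z)$, so that $\|D\|_2^2=\mathcal L_{\rm equiv}$. The decomposition
$$D=(M(u,y)-M(u,z))\varphi(z)-\varphi(u+z)(I-\Pi_z)$$
is orthogonal. With (14), it gives $\mathcal L_{\rm equiv}\le(72\kappa^4+1)\varepsilon^2$.

For the lower bound, note that $M(u,y)-M(u,y')=D(u,y,y')\varphi(y')^\dagger$ and
$$-E(y,y+u)=D(u,y',y+u)+(M(u,y)-M(u,y'))\varphi(y+u).$$
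Hence $\varepsilon\le(1+\kappa)\|D\|_2$. ∎

**Proof of Theorem 3.3(b).** Let $g\sim\nu$, and let $h$ be uniform and independent of $g$. Put $\varphi_j=\varphi(g^jh)$, $\Pi_j=\varphi_j^\dagger\varphi_j$, $M_j=\varphi_{j+1}\varphi_j^\dagger$ and $E_j=\varphi_{j+1}-M_{j-1}\varphi_j$. Every $E_j$ has norm $\varepsilon=(\mathcal L^\nu_{\rm vel})^{1/2}$.

Since $M_j-M_{j-1}=E_j\varphi_j^\dagger$, telescoping gives
$$\|\varphi_{n+j+1}-M_j\varphi_{n+j}\|_2\le\varepsilon+(n-1)\kappa\varepsilon\le n\kappa\varepsilon.$$
The projections have equal ranks, so
$$\|(I-\Pi_{j+1})\Pi_j\|_2=\|\Pi_{j+1}(I-\Pi_j)\|_2\le\|\varphi_{j+1}(I-\Pi_j)\|_2\le\varepsilon.$$
For $W_j=\varphi_n\varphi_j^\dagger\varphi_{n+j}$, we have
$$W_{j+1}-W_j=\varphi_n\varphi_{j+1}^\dagger(\varphi_{n+j+1}-M_j\varphi_{n+j})-\varphi_n(I-\Pi_{j+1})\Pi_j\varphi_j^\dagger\varphi_{n+j}.$$
This has norm at most $(n+1)\kappa^2\varepsilon$. Summing over $0\le j<n$ bounds $W_n-W_0=E_{\rm vel}(g^n,h\circ x)$ as required. ∎

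**Proof of Theorem 3.3(c).** Put $\varepsilon=\mathcal L_{\rm acc}^{1/2}$. Write $X\approx Y$ if $\|X-Y\|_2\le C\kappa^C\varepsilon$ for an absolute constant $C$. Call a variable *fresh* if it is uniform on $G$ and independent of all earlier variables.

*Reduction to square matrices.* For a random accelerated sequence, the triple $(t,z,y)$ of Section A.2 is uniform on $G^3$. Hence $(\tau_{z,y}t,y)$ is uniform on $G^2$, and multiplying the residual by $I-\Pi_y$ gives (14) again. Fix $h_0$ with $\|\varphi(h)(I-\Pi_{h_0})\|_2\le\varepsilon$ for uniform $h$.

Let $O_0$ have orthonormal rows spanning the row space of $\varphi(h_0)$. Using the polar decomposition, make a Borel choice of $O(h)$ with orthonormal rows spanning the row space of $\varphi(h)$, such that $O(h)O_0^{\mathsf T}$ is symmetric positive semidefinite. If its eigenvalues are $c_i\in[0,1]$, then
$$\|O(h)-O_0\|_F^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)\le2\|\varphi(h)(I-\Pi_{h_0})\|_F^2 .$$

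Write $\varphi(h)=F(h)O(h)$. Then $F$ has singular values in $[1,\kappa]$, and $\varphi^\dagger=O^{\mathsf T}F^{-1}$. Replacing each $O$ by $O_0$ in the residual shows that (8) holds with $\approx$ whenever $(t,z,y)$ is uniform on $G^3$.

For the rest of this proof, put $M(g,h)=F(gh)F(h)^{-1}$. By the same replacement, it suffices to show that $M(g,h)\approx M(g,h')$ for $(g,h,h')$ uniform on $G^3$.

Products of boundedly many values of $F^{\pm1}$ have operator norm at most $\kappa^C$. We may therefore multiply, invert and chain relations $\approx$ between such products a bounded number of times. We now repeat the five steps of Section A.2, checking the joint law at each substitution.

Here $G'$ denotes the closed commutator subgroup. Cubing is onto on $G/G'$, since a nontrivial cokernel would have a continuous character of order three. Cubing therefore preserves the Haar measure of $G/G'$.

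*Step 1.* Each $\tau_{z,y}$ preserves Haar measure. So (9) holds with $\approx$ when $(t,z,y,w)$ is uniform on $G^4$.

*Step 2.* It follows that $M(g,t[p,q])\approx M(g,t)$ for independent uniform $g,t,p,q$. For an irreducible unitary representation $\pi$ of dimension $d$, Schur orthogonality gives Frobenius's formula
$$\mathbb E\,\pi([p,q])=d^{-1}\,\mathbb E\big[\operatorname{tr}\pi(q)\,\pi(q)^{-1}\big]=d^{-2}I.$$
Let $\bar M(g,t)$ be the average of $M(g,\cdot)$ over $tG'$. This averaging retains exactly the Fourier components with $d=1$. By the Peter–Weyl theorem,
$$\|M(g,t[p,q])-M(g,t)\|_2^2\ge\tfrac32\|M-\bar M\|_2^2.$$
Thus $M\approx\bar M$. Consequently, (10) holds with $\approx$ whenever $t'\in tG'$ and each of $(g,t)$ and $(g,t')$ is uniform on $G^2$.

In particular, suppose that $u\in G'$ is random, $s$ and $su$ are each uniform, and $t$ is fresh. Taking $g=ts^{-1}$ gives
$$F(s)^{-1}F(su)\approx F(t)^{-1}F(tu). \tag{15}$$

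*Step 3.* Equation (11) holds with $\approx$ when $(k,z,g,h)$ is uniform on $G^4$. Its proof uses (8) at the uniform triples $(h,z,kz)$ and $(gh,z,kz)$. It uses (10) at the uniform pairs $(kgk^{-1},\tau h)$ and $(kgk^{-1},k^3h)$.

*Step 4.* We claim that (12) holds with $\approx$ whenever $(k,z)$ and $(k,z')$ are each uniform on $G^2$, and $s$ and $s'$ are each uniform on $G$. No further independence is assumed.

Take a fresh $t_0$ and put $\delta'=F(t_0)^{-1}\delta F(t_0)$. Call $X$ *good* if $\delta X\approx X\delta'$. By Step 3, $F(t)$ is good whenever $t$ is uniform and independent of $\omega=(k,z,z',t_0)$. If $X_1,X_2,X_3$ are good, so is $X_1X_2^{-1}X_3$.

Take fresh $p,q$ and put $r=\tau_{p,q}(s)$. Then $(r,q,p)$ is uniform on $G^3$. The coset $rG'=(qp^{-1})^3sG'$ is uniform and independent of $\omega$. If $u$ is an independent uniform element of $G'$, then $ru$ is uniform on $G$ and independent of $\omega$. For fresh $t$, (15) gives
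$$F(r)\approx F(ru)F(tu)^{-1}F(t),$$
so $F(r)$ is good. Since $s=\tau_{q,p}(r)$, (8) gives
$$F(s)\approx F(p)F(q)^{-1}F(r)F(q)^{-1}F(p)F(q)^{-1}F(p),$$
so $F(s)$ is good. The same holds for $F(s')$. Hence $\delta F(s)F(s')^{-1}\approx F(s)F(s')^{-1}\delta$, as claimed.

*Step 5.* Let $g,h,k$ be independent and uniform, and define $H,H',K$ as before. Step 4 applies to the pairs $(g^{-1},gh)$ and $(g^{-1},h)$, and gives $[H',K]\approx[H^{-1},K]$.

The triple $(z,y,w)=(h,g^{-1}h,kh)$ is uniform, so (9) holds with $\approx$ for fresh $t$. Its commutator is $c=h^{-1}[g^{-1},k]h$. Both $gh$ and $ghc=kgk^{-1}h$ are uniform, so (15) lets us replace $t$ by $gh$. Thus (13) holds with $\approx$.

Finally, take a fresh $z$ and an independent uniform $u\in G'$. Using (13) and then Steps 4, 3 and 2, we get
$$M(kgk^{-1},h)\approx KHK^{-1}\approx M(k,z)HM(k,z)^{-1}\approx M(kgk^{-1},k^3h)\approx M(kgk^{-1},k^3hu).$$
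The variables $kgk^{-1},h,k$ are independent, and $k^3G'$ is uniform. Hence $(kgk^{-1},h,k^3hu)$ is uniform on $G^3$, which completes the proof. ∎

**Proof of Theorem 3.3(d).** Let $V\subset L^2(G;\mathbb R^m)$ be the span of the $a$ rows of $\varphi$, and let $P$ be the orthogonal projection onto $V$. The Gram matrix of these rows lies between $I$ and $\kappa^2I$. Put $(\lambda_gf)(h)=f(gh)$. Then
$$\mathbb E_g\|(I-P)\lambda_gP\|_{\rm HS}^2\le\mathbb E_g\min_{T\in\mathbb R^{a\times a}}\mathbb E_h\|\varphi(gh)-T\varphi(h)\|_F^2\le\mathcal L_{\rm equiv}.$$

The operator $\bar P=\mathbb E\,\lambda_gP\lambda_g^{-1}$ commutes with translations. Its eigenvalues $\mu_i$ lie in $[0,1]$ and sum to $a$. The left side above equals
$$a-\operatorname{tr}(P\bar P)=a-\operatorname{tr}\bar P^2=\sum_i\mu_i(1-\mu_i).$$
Let $P'$ be the spectral projection of $\bar P$ for the eigenvalues above $1/2$. It commutes with translations, so $\operatorname{tr}(PP')=\operatorname{tr}(\bar PP')$. Therefore
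$$\|P-P'\|_{\rm HS}^2=\sum_i\min(\mu_i,1-\mu_i)\le2\mathcal L_{\rm equiv}<1.$$
It follows that $P'$ has rank $a$ and maps $V$ bijectively onto its range. Since the ranks are equal, $\|(I-P')P\|_{\rm HS}^2=\frac12\|P-P'\|_{\rm HS}^2\le\mathcal L_{\rm equiv}$.

Apply $P'$ to each row of $\varphi$ to obtain $\varphi'$. Then $\|\varphi-\varphi'\|_2^2\le\kappa^2\mathcal L_{\rm equiv}$. The rows of $\varphi'$ are a basis of a translation-invariant space, so $\lambda_g\varphi'=\rho(g)\varphi'$ for a continuous representation $\rho$. The function $\rho(h)^{-1}\varphi'(h)$ is translation-invariant, and hence equals a constant matrix $B$ almost everywhere. ∎
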